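\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,braket,mathtools,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\crefname{fact}{Fact}{Facts}
\crefname{conjecture}{Conjecture}{Conjectures}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\vac}{\mathbf 0}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\op}{\mathrm{op}}

\title{Reading and simulating Clifford shadows of Slater determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
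\maketitle

\begin{abstract}
Classical shadows from random Clifford measurements determine fidelities and overlaps from few samples, but for Slater determinants the known ways of processing the samples take exponential time.
We show that \emph{any} way of processing them can be turned into a simulation of random Clifford circuits acting on the target state.
For every pure fermionic Gaussian state and every product state on $m$ qubits, a polynomial-size circuit that tells its shadows from noise with inverse-polynomial advantage yields a circuit of size $2^{\tilde O(\sqrt m)}$ that approximates the output probabilities on average.
If those probabilities are exponentially hard to approximate for magic-state inputs, it follows that the shadows of an explicit Slater determinant are pseudorandom against circuits of size $2^{\Omega(m)}$.
For the overlaps used in fermionic Monte Carlo, we show that any estimator that works on all trial states yields the single-shot estimator on average, and conversely, with polynomial overhead.
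Under an average-case hardness conjecture from the study of quantum advantage, overlaps with Slater determinants therefore cannot be estimated to every inverse-polynomial accuracy from Clifford shadows by polynomial-size classical circuits, unless $\mathsf P^{\#\mathsf P}\subseteq\mathsf P/\mathrm{poly}$.
The reductions are unconditional but non-uniform.
\end{abstract}

\section{Introduction}

Classical shadows~\cite{HKP20} separate the measurement of a quantum state from the choice of what to learn about it.
With global Clifford measurements, the fidelity with any pure state can be estimated from a number of samples that does not grow with the system.
The samples must still be processed, and the standard estimator needs the overlap of the target state with a random stabilizer state.
This step was the bottleneck in the Monte Carlo algorithm of Huggins et al.~\cite{Hug+22}, whose targets are Slater determinants.
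O'Gorman~\cite{OGo22} suggested that these overlaps are \#P-hard to compute.
He and Wan et al.~\cite{WHLB23} avoided them by measuring in Gaussian bases, building on~\cite{ZRM21}; see also~\cite{Low22,WCL26}.

Hardness of one estimator says little about the data.
An algorithm may discard all but a few easy samples, combine samples nonlinearly, or ask for polynomially more of them than statistics requires.
It is also free to be wrong about every individual overlap.
We show that from any algorithm that reads the data at all, one can recover accurate values of almost all of the overlaps that it tried to avoid.

\paragraph{Clifford shadows}
A \emph{snapshot} of an $m$-qubit state $\rho$ is obtained by applying a uniformly random Clifford unitary $U$, measuring $\mathbf b$ in the computational basis, and recording the stabilizer state $\ket s=U^\dagger\ket{\mathbf b}$.
Given $s$, the pair $(U,\mathbf b)$ is independent of $\rho$, so an algorithm that wants it can draw it afresh.
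Let $d=2^m$.
Snapshots have density $d\braket{s|\rho|s}$ with respect to the uniform distribution on stabilizer states.
For a pure state we write this density as
\begin{equation}
w_\psi(s)=d\,\abs{\braket{s|\psi}}^2 .
\end{equation}
The snapshots of the maximally mixed state are uniform, and we call them \emph{noise}.

We model post-processing by a circuit that receives independent snapshots.
It may depend arbitrarily on the target state.
Circuits are either randomized classical circuits throughout, or quantum circuits with classical input and output throughout; the theorems hold for both.
The size of a circuit counts its inputs, so it bounds both $m$ and the number of snapshots.
The \emph{advantage} of a circuit on two states is the difference of its acceptance probabilities on their snapshots.

\paragraph{Fermionic states}
We identify $m$ fermionic modes with $m$ qubits by the Jordan--Wigner encoding and write $\ket\vac$ for the vacuum.
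A pure Gaussian state is the image of $\ket\vac$ under a Gaussian unitary, and a Slater determinant is one with fixed particle number.
Every product state $\bigotimes_{j=1}^n(\alpha_j\ket0+\beta_j\ket1)$ has a \emph{dual-rail} version $\bigotimes_j(\alpha_j\ket{10}+\beta_j\ket{01})$, which is an $n$-electron, $2n$-mode Slater determinant.
Let $\omega=e^{i\pi/4}$.
Our main examples are the magic state $\ket T=(\ket0+\omega\ket1)/\sqrt2$ and the orthogonal determinants
\begin{equation}\label{eq:Phi}
\ket{\Phi_n^\pm}=2^{-n/2}\left(\ket{10}\pm\omega\ket{01}\right)^{\otimes n}.
\end{equation}
Without the phase $\omega$, these are the determinants used in~\cite{OGo22} to show that computational-basis measurements cannot identify a state.

\paragraph{Random Clifford circuits}
The number $w_\psi(s)/d$ is an output probability of a random Clifford circuit applied to $\ket\psi$.
We say that a circuit \emph{evaluates $\psi$ to error $\epsilon$} if its output $\hat w$ satisfies
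\begin{equation}
\E\,\abs{\hat w(s)-w_\psi(s)}\le\epsilon ,
\end{equation}
where the mean is over a uniform $s$ and the randomness of the circuit.
Since $\E w_\psi=1$, this is accuracy $\epsilon$ on the scale of a typical probability.
Hardness of this task is the kind of assumption on which sampling proposals for quantum advantage rest~\cite{BFK18,PBG20,GHH24}.
We use two versions.
The first is essentially the conjecture of Pashayan, Bartlett, and Gross.

\begin{conjecture}[after \cite{PBG20}]\label{conj:sharpP}
There is a sequence of pure $n$-qubit product states $\phi_n$ such that computing $w_{\phi_n}(s)$ to relative error $1/\poly(n)$ for $49\%$ of all $s$ is \#P-hard under randomized reductions.
\end{conjecture}

\begin{conjecture}\label{conj:exp}
There are $c>0$ and $\epsilon(n)=2^{-o(n)}$ such that, for all large $n$, no circuit of size $2^{cn}$ evaluates $T^{\otimes n}$ to error $\epsilon(n)$.
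\end{conjecture}

The second is our formulation of exponential hardness.
Stabilizer decompositions achieve size about $2^{0.23n}\epsilon^{-2}$~\cite{BG16}, and the classical worst-case problem takes exponential time under the exponential time hypothesis~\cite{HNS19}.
We prove neither conjecture.
They are used only in the two corollaries below.

\paragraph{Telling a shadow from noise}
The least one can ask of post-processing is to notice, with some small advantage, that the snapshots of a known state are not noise.
Our first result is that this is already nearly as hard as evaluating the state.

\begin{restatable}{theorem}{noisethm}\label{thm:noise}
Let $\ket\psi$ be a pure Gaussian state or a product state on $m$ qubits.
Suppose that a circuit of size $M$ distinguishes its snapshots from noise with advantage $\eta$.
Let $\epsilon\in(0,1/2]$ and suppose that $L=\log_2(M/\eta\epsilon)\le m$.
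Then $\psi$ can be evaluated to error $\epsilon$ by a circuit of size
\begin{equation}
2^{O\left(\sqrt{mL}\,\log(2m/L)\right)} .
\end{equation}
\end{restatable}

For polynomial $M$, $1/\eta$, and $1/\epsilon$, the size is $2^{O(\sqrt m\log^{3/2}m)}$.
If they are all $2^{o(m)}$, then so is the size.
This gives an exact equivalence on the exponential scale.

\begin{restatable}{corollary}{pseudocor}\label{cor:pseudo}
\cref{conj:exp} holds if and only if there is $c>0$ such that, for all large $n$, no circuit of size $2^{cn}$ distinguishes snapshots of $\ket T^{\otimes n}$ from noise with advantage $2^{-cn}$.
If it holds, then the same is true of $\ket{\Phi_n^+}$ and of $\ket{\Phi_n^-}$.
\end{restatable}

Under the conjecture, then, no circuit of subexponential size can estimate the fidelity with $\ket{\Phi_n^+}$ from Clifford shadows, or even tell $\ket{\Phi_n^+}$ from $\ket{\Phi_n^-}$.
A constant number of snapshots contains this information, and Gaussian measurements yield it in polynomial time~\cite{OGo22,WHLB23}.
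\cref{thm:noise,cor:pseudo} are proven in \cref{sec:noise}, where we also treat gapped ground states and, for quantum circuits, repeated use of each Clifford unitary.

\paragraph{Estimating overlaps}
The algorithm of~\cite{Hug+22} takes snapshots of
\begin{equation}
\ket{\tau(\chi)}=\left(\ket\vac+\ket\chi\right)/\sqrt2 ,
\end{equation}
where the trial state $\ket\chi$ is orthogonal to $\ket\vac$, and needs $\braket{\psi|\chi}$ for given determinants $\ket\psi$.
Up to a constant factor, the single-shot estimator for this task is
\begin{equation}
a_\psi(s)=d\braket{s|\vac}\braket{\psi|s}.
\end{equation}
Call a circuit an \emph{overlap estimator for $\psi$ with error $\epsilon$} if, for every unit vector $\ket\chi\perp\ket\vac$, it outputs $\braket{\psi|\chi}$ to within $\epsilon$ with probability at least $2/3$.
For this task the overhead is polynomial and the target is arbitrary.

\begin{restatable}{theorem}{overlapthm}\label{thm:overlap}
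Let $\ket\psi$ be any state orthogonal to $\ket\vac$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $\psi$ has an overlap estimator of size $M$ with error $\epsilon$, then circuits of size $\poly(M,1/\epsilon)$ compute $a_\psi(s)$ with root-mean-square error $3\epsilon$ over uniform $s$, and evaluate $\psi$ to error $O(\epsilon)$.
\item If a circuit of size $M$ computes $a_\psi(s)$ with root-mean-square error $\epsilon$ over uniform $s$, then $\psi$ has an overlap estimator of size $\poly(M,1/\epsilon)$ with error $O(\epsilon)$ that uses $O(\epsilon^{-2})$ snapshots.
\end{enumerate}
\end{restatable}

Thus there is no way around the single-shot estimator.
There is also no trade-off between samples and time: if polynomially many snapshots can be processed efficiently, then $O(\epsilon^{-2})$ snapshots suffice.

\begin{restatable}{corollary}{sharpcor}\label{cor:sharpP}
Assume \cref{conj:sharpP} and $\mathsf P^{\#\mathsf P}\not\subseteq\mathsf P/\mathrm{poly}$.
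Then there are a polynomial $p$ and a sequence of $n$-electron, $2n$-mode Slater determinants that has no polynomial-size classical overlap estimators with error $1/p(n)$.
\end{restatable}

\cref{thm:overlap} asks the estimator to work for trial states of any particle number.
For the determinant in \cref{eq:Phi}, it is enough that it work slightly on two trial states.

\begin{restatable}{theorem}{magicthm}\label{thm:magic}
Suppose that a circuit of size $M$ distinguishes snapshots of $\tau(\Phi_n^+)$ from snapshots of $\tau(-\Phi_n^+)$ with advantage $\eta$.
Then, for every $\epsilon\in(0,1)$, a circuit of size $\poly(M,1/\eta,1/\epsilon)$ evaluates $T^{\otimes n}$ to error $\epsilon$.
\end{restatable}

These three results are proven in \cref{sec:overlap}.

\paragraph{Correcting a weak test}
All of the proofs have the same shape.
A hybrid argument turns the given circuit into a function $h$ of one snapshot.
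Only a small part of $h$ responds to the measured state, namely its projection onto functions of the form $d\braket{s|O|s}$.
We isolate that part by measuring random Pauli operators on $s$, because it decays more slowly than the rest under these measurements (\cref{lem:filter}).
The resulting operator $O$ is unknown, and may be almost orthogonal to the one we want.
We can nevertheless multiply it on either side by Pauli operators, querying only typical stabilizer states (\cref{lem:multiply}).
Multiplying by an approximate projector onto the target removes the unwanted part.

\paragraph{Related work}
The closest earlier result that we know is due to Stilck Fran\c{c}a and Garc\'ia-Patr\'on~\cite{SG22}.
For random circuits, they show that efficient tests against every candidate mock-up give a classical sampler, and that a test against the uniform distribution allows one to spoof heavy output generation.
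In \cref{thm:noise}, a single test against the uniform distribution gives the probabilities themselves.
Hardness of predicting probabilities slightly better than by guessing is usually taken as a separate assumption~\cite{AG20}; here a statement of that type follows from hardness of accurate evaluation.
The first step of \cref{thm:overlap} is a computational version of the near-optimality of linear estimators~\cite{DL91}, and it uses Blackwell's approachability argument~\cite{Bla56}.
Polynomial approximations to ground-state projectors are standard in the study of area laws~\cite{AKLV13}.
Other hardness results concern different tasks, such as learning an unknown free-fermion distribution~\cite{Nie23} or verifying a given shadow~\cite{Kar+26}.

\appendix
\section{Functions of a snapshot}

\subsection{Additional notation}

Expectations $\E$ are over a uniform stabilizer state unless stated otherwise, and $\E_\rho$ is over a snapshot of $\rho$.
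For a function $h$ on stabilizer states, $\norm h=(\E\abs h^2)^{1/2}$.
For an operator $A$, we write $\norm A_F$ and $\norm A_\op$ for the Frobenius and operator norms, and $A_0=A-\Tr[A]I/d$ for the traceless part.
Define
\begin{align}
f_A(s)&=d\braket{s|A|s}, & \Lambda(h)&=d\,\E\big[h(s)\proj s\big].
\end{align}
Then $\E_\rho h=\Tr[\rho\Lambda(h)]$, so $\norm{\Lambda(h)}_\op\le\max\abs h$ for real $h$.
Note that $w_\psi=f_{\proj\psi}$ and $a_\psi=f_{\ket\vac\bra\psi}$.
Let $\Pi$ be the orthogonal projection onto the space of functions $f_A$ with $A$ traceless.

A linear map $\mathcal A$ on functions has \emph{weight} $R$ if
\begin{equation}
(\mathcal Ah)(s)=\E_{c,s'}\left[c\,h(s')\right]
\end{equation}
for a random pair $(c,s')$ with $\abs c\le R$ that is sampled from $s$.
Weights multiply under composition.
If $h(s)$ is the mean output of a circuit whose outputs are bounded by $1$, then $N$ independent runs give $(\mathcal Ah)(s)$ with root-mean-square error at most $R/\sqrt N$.
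Our maps apply Clifford gates and Pauli measurements to the classical description of $s$, each in time $\poly(m)$~\cite{AG04}.
Constants and sampling probabilities are rounded to polynomially many bits, and the error bounds leave room for this.

\subsection{Useful facts}

\begin{fact}[\cite{KG15}]\label{fact:design}
Stabilizer states form a $3$-design.
Thus $\E f_A=\Tr A$,
\begin{align}
\E[f_Af_B]&=\frac d{d+1}\left(\Tr A\Tr B+\Tr[AB]\right),
\end{align}
and $\E[f_Af_Bf_C]$ is $d^2/((d+1)(d+2))$ times the sum of the six analogous products of traces.
\end{fact}

In particular, $\norm{f_\rho}^2\le2$ for every state $\rho$, and $\norm{f_A}\le\norm A_F\le\sqrt2\norm{f_A}$ for traceless $A$.
Comparing inner products with $f_A$ for traceless $A$ gives
\begin{equation}\label{eq:Pi}
\Pi h=f_O,\qquad O=(1+1/d)\,\Lambda(h)_0 .
\end{equation}

\begin{fact}\label{fact:hybrid}
If a circuit of size $M$ has advantage $\eta$ on $\rho$ and $\sigma$, then there is a circuit of size $O(M)$ on one snapshot whose acceptance probability $h$ satisfies $\E_\rho h-\E_\sigma h\ge\eta/M$.
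\end{fact}

This is the usual hybrid argument.
Replace the snapshots one at a time, take the position with the largest change, and fix the other snapshots to their best values.

\begin{fact}[{\cite[Theorem 9.4.3]{BCN89}}]\label{fact:polar}
Consider the graph on the Lagrangian subspaces of $\mathbb F_2^{2r}$ in which two subspaces are adjacent if they meet in dimension $r-1$.
It is connected, and its eigenvalues are $2^{r-j+1}-2^j-1$ for $j=0,\dots,r$.
\end{fact}

\begin{fact}[\cite{KLS96,BCWZ99}]\label{fact:poly}
For every $\delta\in(0,1/2)$ there is a real polynomial $p$ of degree at most $\min\{m,O(\sqrt{m\log(1/\delta)})\}$ with $p(0)=1$ and $\abs{p(j)}\le\delta$ for $j=1,\dots,m$.
\end{fact}

\subsection{Isolating the part that responds to the state}

Let $(\mathcal Wh)(s)$ be the mean of $h(s')$, where $s'$ is the result of measuring on $s$ one of the $4^m$ Pauli operators, chosen uniformly.
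Let $(\mathcal Bh)(s)$ be the mean of $h(Ps)$ over a uniform Pauli operator $P$.
The map
\begin{equation}
\mathcal F_k=2^k\,\mathcal W^k(I-\mathcal B)
\end{equation}
has weight $2^{k+1}$.

\begin{lemma}\label{lem:filter}
For every $h$ and $k\ge0$, $\norm{\mathcal F_kh-\Pi h}\le2^{-k}\norm h$.
\end{lemma}

\begin{proof}
Identify Pauli operators up to phase with vectors in $\mathbb F_2^{2m}$.
The stabilizer group of $s$ is then a Lagrangian subspace $K_s$.
For each Pauli operator $P$, let $\mathcal H_P$ be the space of functions
\begin{equation}
s\mapsto\braket{s|P|s}\,g(K_s),
\end{equation}
where $g$ is a function on the Lagrangian subspaces that contain $P$, extended by zero.
On the $d$ states with a given $K_s=K$, the functions $\braket{s|P|s}$ with $P\in K$ form an orthogonal basis, and those with $P\notin K$ vanish.
So the space of all functions is the orthogonal sum of the $\mathcal H_P$.
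The map $\mathcal B$ is the projection onto $\mathcal H_I$.
The map $\Pi$ vanishes on $\mathcal H_I$, and on every other $\mathcal H_P$ it replaces $g$ by its mean over the subspaces that contain $P$.

Fix $P\ne I$.
Measuring $Q$ changes $K$ to $K'=(K\cap Q^\perp)+\langle Q\rangle$, whatever the outcome.
Averaged over the outcome, $\braket{s'|P|s'}$ equals $\braket{s|P|s}$ if $Q$ commutes with $P$, and $0$ otherwise.
Half of all $Q$ commute with $P$.
Hence $2\mathcal W$ preserves $\mathcal H_P$ and acts on $g$ as the walk $K\mapsto K'$ with $Q$ uniform in $P^\perp$.

Pass to the symplectic space $P^\perp/\langle P\rangle$, of dimension $2r$ with $r=m-1$.
The walk stays at $K$ with probability $2^{-r}$.
It moves to a given neighbor $K'$ exactly when $Q\in K'\setminus K$, which has probability $2^{-r-1}$.
It is therefore symmetric, and by \cref{fact:polar} its eigenvalues are
\begin{equation}
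2^{-r}+2^{-r-1}\left(2^{r-j+1}-2^j-1\right)=2^{-j}-(2^j-1)\,2^{-r-1},\qquad j=0,\dots,r .
\end{equation}
The eigenvalue $1$ belongs to the constant functions alone, and all others lie in $[-1/2,1/2]$.
\end{proof}

\subsection{Multiplying the unknown operator}

\cref{lem:filter} gives access to $f_O$ only in the mean-square sense.
Conjugating $O$ by a Clifford unitary is harmless, since it permutes the stabilizer states.
Multiplying $O$ on one side by a Pauli operator $R$ appears to require the values of $f_O$ on eigenstates of $R$, which are exponentially rare.
A second measurement avoids this.

\begin{lemma}\label{lem:multiply}
Let $G=\sum_Pg_PP$ and $G'=\sum_Pg'_PP$ be Pauli expansions, with $\kappa=\sum_P\abs{g_P}$ and $\kappa'=\sum_P\abs{g'_P}$.
There is a map $\mathcal J$ of weight $3\kappa\kappa'$ such that
\begin{equation}
\mathcal Jf_O=f_{(GOG')_0}\qquad\text{for every traceless }O .
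\end{equation}
One sample uses one draw from each of the distributions $\abs{g_P}/\kappa$ and $\abs{g'_P}/\kappa'$, and $\poly(m)$ further steps.
For uniform $s$, the queried state has density at most $2$.
In particular, $\norm{\mathcal Jh}\le5\kappa\kappa'\norm h$ for every $h$.
\end{lemma}

\begin{proof}
By sampling one term from each expansion, it suffices to treat Pauli operators $G=P$ and $G'=P'$.
Write $P'P=\zeta R$, where $\zeta$ is a phase and $R$ is a Hermitian Pauli operator.
Then $f_{(POP')_0}(s)=\zeta f_{(OR)_0}(Ps)$, so it suffices to obtain $f_{(OR)_0}$ for $R\ne I$.

The unitary $V=(I+iR)/\sqrt2$ is Clifford, and $V^\dagger OV-VOV^\dagger=i[O,R]$.
This gives the commutator.

For the anticommutator, measure $R$ on $s$ and call the outcome $\sigma\in\{\pm1\}$.
Then measure a uniform Pauli operator $Q$ that anticommutes with $R$, and call the resulting state $s'$.
We have
\begin{align}
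\E_{\sigma,s'}\big[\sigma\proj{s'}\big]&=\mathcal D\left(\tfrac12\{R,\proj s\}\right), &
\mathcal D(A)&=\E_Q\left[\tfrac12(A+QAQ)\right].
\end{align}
The map $\mathcal D$ is self-adjoint.
It fixes $I$, annihilates $R$, and halves every other Pauli operator.
For traceless $O$ this gives $\mathcal D(O)=\frac12(O-\Tr[OR]R/d)$, and so
\begin{equation}
\E_{\sigma,s'}\left[\sigma f_O(s')\right]=f_{\{R,\mathcal D(O)\}/2}(s)=\tfrac14f_{\{R,O\}_0}(s).
\end{equation}
Since $OR=\frac12\{R,O\}+\frac12[O,R]$,
\begin{equation}
f_{(OR)_0}(s)=2\,\E_{\sigma,s'}\left[\sigma f_O(s')\right]-\tfrac i2f_O(Vs)+\tfrac i2f_O(V^\dagger s).
\end{equation}
The right-hand side defines a map of weight $3$.

Let $s$ be uniform.
Then $Vs$ and $V^\dagger s$ are uniform.
The state $s'$ satisfies $\braket{s'|R|s'}=0$, and its law is invariant under the Clifford unitaries that map $R$ to $\pm R$.
By Witt's theorem, these act transitively on the stabilizer states with $\braket{s|R|s}=0$.
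So $s'$ is uniform on that set, which has measure $d/(d+1)\ge1/2$ by \cref{fact:design}.
The norm bound follows from Jensen's inequality and $3\sqrt2<5$.
\end{proof}

\section{Telling a shadow from noise}\label{sec:noise}

In this section we prove \cref{thm:noise}, restated below, and then \cref{cor:pseudo}.

\noisethm*

\begin{proof}
Take $h$ from \cref{fact:hybrid} and write $\Pi h=f_O$.
By \cref{eq:Pi}, $O$ is traceless and Hermitian, with
\begin{align}
\norm O_F&\le\sqrt2, & \beta:=\braket{\psi|O|\psi}=(1+1/d)\left(\E_\psi h-\E h\right)&\ge\eta/M .
\end{align}

We next approximate the projector onto $\ket\psi$.
If $\ket\psi=U\ket\vac$ is Gaussian, let $H=U(\sum_ja_j^\dagger a_j)U^\dagger$.
If $\ket\psi=\bigotimes_j\ket{\psi_j}$, let $H=\sum_j(I-\proj{\psi_j})$.
In both cases the spectrum of $H$ lies in $\{0,\dots,m\}$ and the kernel is spanned by $\ket\psi$.
Apply \cref{fact:poly} with $\delta=\epsilon\beta/12$, and set $G=p(H)$.
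The degree of $p$ is at most $D=\min\{m,\lceil C\sqrt{mL}\rceil\}$ for an absolute constant $C$, and
\begin{align}
\norm G_\op&\le1, & \norm{G-\proj\psi}_\op&\le\delta .
\end{align}

In the Gaussian case, $G$ has degree at most $2D$ in the $2m$ Majorana operators, whose monomials are Pauli operators.
In the product case, it has Pauli weight at most $D$.
Either way, it has at most $N_G=(3m/D)^{2D}$ Pauli terms.
The squares of its coefficients sum to $\norm G_F^2/d\le1$, so their absolute values sum to some $\kappa$ with $\kappa^2\le N_G$.

Now
\begin{equation}
GOG-\beta\proj\psi=(G-\proj\psi)\,OG+\proj\psi\,O\,(G-\proj\psi)
\end{equation}
has Frobenius norm at most $2\sqrt2\delta\le\epsilon\beta/4$.
Taking traceless parts,
\begin{equation}\label{eq:projector-error}
\norm{f_{(GOG)_0}-\beta(w_\psi-1)}\le\epsilon\beta/4 .
\end{equation}
Let $\mathcal J$ be the map of \cref{lem:multiply} with $G'=G$, and let $k$ be the least integer with $2^k\ge20N_G/(\epsilon\beta)$.
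By \cref{lem:filter,lem:multiply},
\begin{equation}\label{eq:filter-error}
\norm{\mathcal J\mathcal F_kh-f_{(GOG)_0}}\le5N_G2^{-k}\le\epsilon\beta/4 .
\end{equation}

The map $\mathcal J\mathcal F_k$ has weight at most $3N_G2^{k+1}$.
So $\poly(N_G/\epsilon\beta)$ runs of the circuit for $h$ give an estimate $\hat g(s)$ of $(\mathcal J\mathcal F_kh)(s)$ with root-mean-square error at most $\epsilon\beta/4$.
Output $\hat w=1+\re\hat g/\beta$.
By \cref{eq:projector-error,eq:filter-error}, its root-mean-square error is at most $3\epsilon/4$.

With $\beta$ and the coefficients of $G$ built in, the circuit has size $\poly(N_G,2^L)$.
Both $\log N_G$ and $L$ are $O(\sqrt{mL}\log(2m/L))$.
\end{proof}

\begin{remark}
Suppose that $\ket\psi$ is the unique ground state of an $O(1)$-local Hamiltonian with spectrum in $\{0\}\cup[\Delta,m]$, for a constant $\Delta>0$.
A Chebyshev polynomial of degree $D=O(\sqrt m\,L)$ then gives an operator $G$ with the same two properties and $m^{O(D)}$ Pauli terms.
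So the theorem holds for such states with size $2^{O(\sqrt m\,L\log m)}$.
\end{remark}

\begin{remark}
For quantum circuits, \cref{thm:noise} still holds if each Clifford unitary is used for several shots, with noise meaning uniform outcomes.
In \cref{fact:hybrid}, replace the outcomes one at a time.
To compute $h(s)$, draw $(U,\mathbf b)$ given $s$ and produce the other outcomes for $U$ by preparing and measuring $\ket\psi$.
\end{remark}

The proof of \cref{cor:pseudo} uses the following lemma, which is proven at the end of the section.

\begin{lemma}\label{lem:dualrail}
Let $\phi$ be an $n$-qubit product state and $\psi$ its dual-rail version.
If a circuit of size $M$ evaluates $\psi$ to error $\epsilon$, then a circuit of size $\poly(M,\log(1/\epsilon))$ evaluates $\phi$ to error $3\epsilon$.
\end{lemma}

\pseudocor*

\begin{proof}
Assume \cref{conj:exp} with constant $c_0$ and error $\epsilon(n)$, which we may take to be at most $1/2$.
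Suppose that a circuit of size $2^{cn}$ has advantage $2^{-cn}$ on one of the three states.
Apply \cref{thm:noise} with error $\epsilon(n)/3$.
For large $n$ we have $L\le3cn$, so that state is evaluated by a circuit of size $2^{O(\sqrt c\log(1/c)\,n)}$.
The states $\Phi_n^\pm$ differ by a Pauli operator, and $\Phi_n^+$ is the dual-rail version of $T^{\otimes n}$.
By \cref{lem:dualrail}, in each case we evaluate $T^{\otimes n}$ to error $\epsilon(n)$.
For small enough $c$ the size is below $2^{c_0n}$, a contradiction.

Conversely, let $w=w_{T^{\otimes n}}$.
By \cref{fact:design}, $\E(w-1)^2\ge1/3$ and $\E\abs{w-1}^3\le1+\E w^3\le7$.
By Cauchy--Schwarz, $\E\abs{w-1}\ge1/63$, and so $\E(w-1)_+\ge1/126$.
If $\hat w$ evaluates the state to error $1/200$, then the test $\hat w>1$ has advantage at least
\begin{equation}
\E(w-1)_+-\E\abs{\hat w-w}\ge\tfrac1{126}-\tfrac1{200}>0 .
\end{equation}
So the absence of small distinguishers implies \cref{conj:exp} with $\epsilon=1/200$.
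\end{proof}

\begin{proof}[Proof of \cref{lem:dualrail}]
Up to a fixed Clifford unitary, $\ket\psi=\ket\phi\ket{0^n}$.
For a $2n$-qubit stabilizer state $s'$, let
\begin{equation}
y(s')=2^n\,\norm{(I\otimes\bra{0^n})\ket{s'}}^2 .
\end{equation}
This is either $0$ or at least $1$.
It equals $f_\sigma$ for the state $\sigma=2^{-n}I\otimes\proj{0^n}$, so $\E y=1$ and $\E y^2\le2$.
Hence $y\ne0$ with probability at least $1/2$.
In that case the projection of $s'$ is proportional to a stabilizer state $s$, and $w_\psi(s')=y(s')\,w_\phi(s)$.

Given $s$, draw a uniform $s'$ with $y(s')\ne0$, and apply to its first $n$ qubits any Clifford unitary that maps its projection to $s$.
The result is uniform among the states that project to $s$.
These sets all have the same size, so for uniform $s$ the result has density at most $2$.
Output $\hat w(s')/y(s')$, which has mean error at most $2\epsilon$.
Giving up after $O(\log(1/\epsilon))$ draws, with output $0$, adds at most $\epsilon$.
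\end{proof}

\section{Estimating overlaps}\label{sec:overlap}

In this section we prove \cref{thm:overlap}, restated below, followed by \cref{cor:sharpP,thm:magic}.
We need to pass from $a_\psi$ to $w_\psi$, even though $a_\psi(s)$ vanishes whenever $\braket{s|\vac}=0$.
The following lemma does this, and is proven at the end of the section.

\begin{lemma}\label{lem:amplitude}
Let $\ket\psi\perp\ket\vac$ and $\epsilon=O(1)$.
If a circuit of size $M$ computes $a_\psi$ with root-mean-square error $\epsilon$, then a circuit of size $\poly(M,1/\epsilon)$ evaluates $\psi$ to error $O(\epsilon)$.
\end{lemma}

\overlapthm*

\begin{proof}
For a real function $h$, let
\begin{equation}
\ket{v_h}=(I-\proj\vac)\,\Lambda(h)\ket\vac .
\end{equation}
This is linear in $h$ and has norm at most $\max\abs h$.
For every unit vector $\ket\chi\perp\ket\vac$,
\begin{equation}\label{eq:vh}
\E_{\tau(\chi)}h-\E_{\tau(-\chi)}h=\Tr\big[\Lambda(h)(\ket\vac\bra\chi+\ket\chi\bra\vac)\big]=2\re\braket{v_h|\chi}.
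\end{equation}

We claim that for every such $\chi$ there is a circuit of size $O(M)$ whose acceptance probability $h$ satisfies
\begin{equation}\label{eq:halfspace}
\re\braket{\psi-6Mv_h|\chi}\le\epsilon .
\end{equation}
If $\re\braket{\psi|\chi}\le\epsilon$, take $h=0$.
Otherwise, the sign of the real part of the estimate distinguishes $\tau(\chi)$ from $\tau(-\chi)$ with advantage at least $1/3$.
By \cref{fact:hybrid,eq:vh}, there is then an $h$ with $6M\re\braket{v_h|\chi}\ge1\ge\re\braket{\psi|\chi}$.

Let $r_0=0$.
Given $r_t$, choose $h_{t+1}$ as in \cref{eq:halfspace} with $\chi=r_t/\norm{r_t}$, or $h_{t+1}=0$ if $r_t=0$, and set
\begin{equation}
r_{t+1}=r_t+\psi-6Mv_{h_{t+1}} .
\end{equation}
Every $r_t$ is orthogonal to $\ket\vac$, and
\begin{equation}
\norm{r_{t+1}}^2\le\norm{r_t}^2+2\epsilon\norm{r_t}+(7M)^2 .
\end{equation}
By induction, $\norm{r_t}\le\epsilon t+7M\sqrt t$.
Take $t=\lceil(7M/\epsilon)^2\rceil$ and $g=(6M/t)\sum_{j\le t}h_j$.
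Then $\abs g\le6M$ and $\norm{\psi-v_g}=\norm{r_t}/t\le2\epsilon$, so
\begin{equation}
\norm{a_{v_g}-a_\psi}\le2\epsilon .
\end{equation}

Apply \cref{lem:multiply} with $G=\proj\vac$ and $G'=I-\proj\vac$.
The projector $\proj\vac$ is the average of all products of Pauli $Z$ operators.
So $\kappa=1$ and $\kappa'\le2$, and both expansions are easy to sample.
Since $G\Lambda(g)_0G'=\ket\vac\bra{v_g}$, \cref{eq:Pi} gives $\mathcal J\Pi g=(1+1/d)\,a_{v_g}$.
By \cref{lem:filter},
\begin{equation}
\norm{\mathcal J\mathcal F_kg-(1+1/d)\,a_{v_g}}\le60M2^{-k}.
\end{equation}
Choose $2^k=\Theta(M/\epsilon)$ to make this at most $\epsilon/3$.
Estimate $(\mathcal J\mathcal F_kg)(s)$ to within $\epsilon/3$ from $\poly(M,1/\epsilon)$ samples, and divide by $1+1/d$.
This computes $a_\psi$ with root-mean-square error less than $3\epsilon$.
\cref{lem:amplitude} completes the first part.

For the second part, let $\rho=\proj{\tau(\chi)}$ and $X=\ket\vac\bra\psi$, and let $\hat a$ be the output of the given circuit.
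By \cref{fact:design},
\begin{align}
\E_\rho a_\psi&=\frac d{2(d+1)}\braket{\psi|\chi}, &
\E_\rho\abs{a_\psi}^2&\le\Tr[XX^\dagger]+\Tr[\rho(XX^\dagger+X^\dagger X)]\le2 .
\end{align}
Let $[z]$ be the point nearest to $z$ in the disc of radius $1/\epsilon$.
Then
\begin{align}
\E_\rho\abs[\big]{[\hat a]-[a_\psi]}&\le\norm{f_\rho}\,\epsilon\le\sqrt2\epsilon, &
\E_\rho\abs[\big]{[a_\psi]-a_\psi}&\le\epsilon\,\E_\rho\abs{a_\psi}^2\le2\epsilon .
\end{align}
So $[\hat a]$ has bias $O(\epsilon)$.
Its second moment is at most $2\cdot2+2\cdot(2/\epsilon)\cdot\sqrt2\epsilon<10$.
The rescaled mean of $O(\epsilon^{-2})$ copies is the required estimator.
\end{proof}

\sharpcor*

\begin{proof}
Take the dual-rail versions of the states $\phi_n$ in \cref{conj:sharpP}, and suppose that they have polynomial-size overlap estimators for every inverse-polynomial error.
By \cref{thm:overlap,lem:dualrail}, polynomial-size circuits evaluate $\phi_n$ to any inverse-polynomial error $\epsilon$.

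Let $w=w_{\phi_n}$.
Since $\E w=1$ and $\E w^2\le2$, the Paley--Zygmund inequality gives $w\ge1/500$ with probability more than $0.498$.
For a desired relative error $\gamma$, take $\epsilon=\gamma/10^5$.
By Markov's inequality, $\abs{\hat w-w}>\gamma/500$ with probability at most $0.005$.
For some fixed choice of its random bits, the circuit therefore has relative error at most $\gamma$ on $49\%$ of all $s$.
By \cref{conj:sharpP}, $\mathsf P^{\#\mathsf P}\subseteq\mathsf P/\mathrm{poly}$.
\end{proof}

\magicthm*

\begin{proof}
Write $\Phi=\Phi_n^+$.
Take $h$ from \cref{fact:hybrid} and write $\Pi h=f_O$.
By \cref{eq:Pi,eq:vh}, the number $\beta=\braket{\vac|O|\Phi}$ satisfies $\abs\beta\ge\eta/(2M)$.

On each pair of modes, consider the commuting Clifford gates $\mathrm{CZ}$ and $F=\mathrm{SWAP}\,(S\otimes I)$, where $S=\operatorname{diag}(1,i)$.
Their joint eigenvectors and eigenvalues are as follows.
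\[
\begin{array}{c|cccc}
 & \ket{00} & \ket{10}+\omega\ket{01} & \ket{10}-\omega\ket{01} & \ket{11}\\ \hline
F & 1 & \omega & \omega^5 & \omega^2\\
\mathrm{CZ} & 1 & 1 & 1 & -1
\end{array}
\]
Consider the sixteen operators $\ket u\bra v$ formed from these vectors.
Only the one with $\ket u=\ket{00}$ and $\ket v=\ket{10}+\omega\ket{01}$ is both fixed by conjugation with $\mathrm{CZ}$ and multiplied by $\omega^{-1}$ under conjugation with $F$.

Let $C=\bigotimes_jF^{x_j}\mathrm{CZ}^{y_j}$, with $\mathbf x\in\mathbb Z_8^n$ and $\mathbf y\in\mathbb Z_2^n$ uniform.
By orthogonality of characters,
\begin{equation}
\E_C\left[\omega^{\sum_jx_j}\,COC^\dagger\right]=\beta\ket\vac\bra\Phi .
\end{equation}
The map $(\mathcal Th)(s)=\E_C[\omega^{\sum_jx_j}h(C^\dagger s)]$ has weight $1$ and norm at most $1$, and $\mathcal Tf_O=\beta a_\Phi$.
By \cref{lem:filter},
\begin{equation}
\norm{\beta^{-1}\mathcal T\mathcal F_kh-a_\Phi}\le2^{-k}/\abs\beta .
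\end{equation}
So $a_\Phi$ can be computed with any root-mean-square error $\epsilon'$ by a circuit of size $\poly(M,1/\eta,1/\epsilon')$.
Take $\epsilon'$ to be a small constant multiple of $\epsilon$, and apply \cref{lem:amplitude,lem:dualrail}.
\end{proof}

\begin{proof}[Proof of \cref{lem:amplitude}]
If $d<\epsilon^{-2}$, compute $w_\psi$ directly from the amplitudes of $\ket\psi$.
Otherwise, for $\mathbf x\in\{0,1\}^m$ let
\begin{equation}
b_{\mathbf x}(s)=f_{\ket{\mathbf x}\bra\psi}(s)=d\braket{s|\mathbf x}\braket{\psi|s}.
\end{equation}
Apply \cref{lem:multiply} with $G'=I$ and with $G$ the product of Pauli $X$ operators that maps $\ket\vac$ to $\ket{\mathbf x}$.
This gives $\mathcal Ja_\psi=b_{\mathbf x}-\braket{\psi|\mathbf x}$.

Let $\hat b_{\mathbf x}(s)$ be the mean of $\lceil\epsilon^{-2}\rceil$ samples of this map, with the given circuit used in place of $a_\psi$.
The map has weight $3$ and its queries have density at most $2$.
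So the error of the circuit and the sampling error each contribute at most $3\sqrt2\epsilon$ in root mean square over $s$.
For uniform $\mathbf x$, the constant $\braket{\psi|\mathbf x}$ has mean square $1/d\le\epsilon^2$.
Hence $\E_{s,\mathbf x}\abs{\hat b_{\mathbf x}(s)-b_{\mathbf x}(s)}^2\le(10\epsilon)^2$ for independent uniform $s$ and $\mathbf x$.

Given $s$, now draw $\mathbf x$ with probability $\abs{\braket{\mathbf x|s}}^2$, and set
\begin{equation}
\hat w=\frac{\abs{\hat b_{\mathbf x}(s)}^2}{d\,\abs{\braket{\mathbf x|s}}^2}.
\end{equation}
With $b_{\mathbf x}$ in place of $\hat b_{\mathbf x}$, this would be exactly $w_\psi(s)$.
The sampling probability cancels the factor $\abs{\braket{\mathbf x|s}}^2$ in the denominator, so
\begin{equation}
\E\left(\sqrt{\hat w}-\sqrt{w_\psi}\right)^2\le\E\,\frac1d\sum_{\mathbf x}\abs{\hat b_{\mathbf x}(s)-b_{\mathbf x}(s)}^2\le(10\epsilon)^2 .
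\end{equation}
By Cauchy--Schwarz and $\E w_\psi=1$, we get $\E\abs{\hat w-w_\psi}\le10\epsilon(2+10\epsilon)=O(\epsilon)$.
\end{proof}

\end{document}
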